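\documentclass[a4paper,oneside,12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A Short Proof of Set-Point Tracking for the Additive-State-Decomposition-Based Controller of the TORA Benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the tracking theorem of Quan and Cai for the rotational position of the TORA. As in their theorem, the state is measured, the set point lies in $(-\pi/2,\pi/2)$, the disturbance comes from a known skew-symmetric linear exosystem, and the gains satisfy their conditions. Their controller is kept, with one misprinted derivative corrected. The proof does not need the disturbance estimate to converge, because a shift of one coordinate removes the estimation error from the linear subsystem. An eigenvector computation and an explicit Lyapunov function then give tracking and boundedness from every initial state.
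\end{abstract}

\section{Introduction}

The translational oscillator with a rotational actuator (TORA) \cite{Wan} is a standard test problem for nonlinear tracking and disturbance rejection. Backstepping designs appear in \cite{Zhao}, \cite{Jiang}. Output regulation theory has been used for the translational displacement \cite{Huang}, \cite{Pavlov} and for the rotational position \cite{Lan}. Quan and Cai \cite{QC} treated the rotational position without nonlinear regulator equations. They wrote the state as the sum of the states of a linear \emph{primary} system and a nonlinear \emph{secondary} system; see \cite{QCL} for a general framework. Their main result \cite[Theorem 5]{QC} states that, under conditions on the gains, the angle tends to a set point in $(-\pi/2,\pi/2)$ and the states stay bounded, despite a disturbance with known frequencies.\footnote{Statement numbers and comments on \cite{QC} refer to its arXiv version.}

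That proof, the only earlier one known to us, rests on four theorems and two lemmas. Convergence of the disturbance compensation is obtained first, by LaSalle's principle. This step needs further justification, since the error system has a time-varying coefficient whose derivative is not yet known to be bounded. The primary system is then analyzed by Laplace transforms and a quoted rank result. The secondary system is analyzed by LaSalle's principle and a quoted lemma on vanishing perturbations.

In this paper, the same theorem is proved with none of these tools. There are three simplifications.
\begin{enumerate}
\item[i)] Convergence of the compensation is not needed. The compensation error equals $-\dot\eta-l_2\eta$, where $\eta$ is the observer's velocity error and is easily seen to tend to zero. Adding $\eta$ to one coordinate removes $\dot\eta$.
\item[ii)] The frequency-domain analysis is replaced by multiplying one equation by a left eigenvector.
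\item[iii)] The invariance argument and the quoted perturbation lemma are replaced by one differential inequality in the plane.
\end{enumerate}
Beyond elementary facts on differential equations, only Barbalat's lemma is used.

The controller, the backstepping coordinates and the two quadratic energies used below come from \cite{QC}, whose backstepping design follows \cite{Jiang}. The shift in i) is the usual way to remove an input derivative from a linear system. Item ii) is the internal model principle \cite{FW} combined with the Hautus eigenvector test. The quadratic-plus-cubic Lyapunov function in iii) is a planar instance of a construction of Liu, Chitour and Sontag \cite{LCS}; see also \cite{MCP}.

Section II describes the problem and the controller. Section III puts the closed loop in cascade form, treats its parts in turn, and ends with the main result, \textit{Theorem 1}. Section IV checks the hypotheses on an example, and Section V gives conclusions. Two proofs are placed in the Appendix.

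\section{Benchmark Problem and Controller}

We write $(\cdot,\ldots,\cdot)$ for a stacked column vector and $\|\cdot\|$ for the Euclidean norm. Limits are taken as $t\to\infty$ unless stated otherwise. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part.

\subsection{Benchmark Problem}

The normalized TORA model is
\begin{equation}
\dot x_1=x_2,\quad \dot x_2=-x_1+\varepsilon\sin x_3+F_d,\quad
\dot x_3=x_4,\quad \dot x_4=u-\beta F_d,
\label{plant}
\end{equation}
where $0<\varepsilon<1$, $u$ is the control, $F_d$ is the disturbance, and
\[
\beta=\frac{\varepsilon\cos x_3}{1-\varepsilon^2\cos^2x_3},\qquad
|\beta|\le\frac{\varepsilon}{1-\varepsilon^2}.
\]
The output $y=x_3$ is to approach a constant $r\in(-\pi/2,\pi/2)$ while $x=(x_1,\ldots,x_4)$ remains bounded.

\textit{Assumption 1}. All four components of $x$ are measured.

\textit{Assumption 2}. $F_d=C_d^Tw$ and $\dot w=Sw$, where $S=-S^T\in\mathbb R^{m\times m}$ and $C_d\in\mathbb R^m$ are known and $(C_d^T,S)$ is observable.

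\subsection{Additive-State-Decomposition-Based Controller}

Fix $a>0$ and $K\in\mathbb R^4$. Let $B=(0,0,0,1)$, $D=(0,1,0,0)$, $E=(0,0,1,a)$, and let $A_0$ be the matrix with $A_0x=(x_2,-x_1,x_4,0)$. Put
\[
A=A_0+BK^T+\varepsilon DE^T,\quad
\phi(x)=\varepsilon D(\sin x_3-E^Tx),\quad
\phi_r=\varepsilon D(\sin r-r).
\]
Then (\ref{plant}) reads
\begin{equation}
\dot x=Ax+\phi(x)+DF_d+B(u-K^Tx-\beta F_d).
\label{plant2}
\end{equation}
The controller of \cite[Theorem 5]{QC} has the states $\hat w,\hat x_4,s,\xi$ and is given by
\begin{subequations}
\label{ctrl}
\begin{align}
\dot{\hat w}&=S\hat w+l_1\beta C_d(\hat x_4-x_4), & \hat F_d&=l_1C_d^T\hat w,\\
\dot{\hat x}_4&=-l_2(\hat x_4-x_4)-\beta\hat F_d+u,\\
\dot s&=As+Bv_s+\phi(x)-\phi_r, & p&=x-s,\label{cs}\\
\dot\xi&=S_a\xi+L_1e_p, & e_p&=E^Tp-r,\label{cxi}\\
u&=K^Tx+L_2^Tp+L_3^T\xi+v_s+\beta\hat F_d.
\end{align}
\end{subequations}
Here $p$ is the primary state and $s$ is the secondary state. In components, (\ref{cs}) is
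\begin{equation}
\dot s_1=s_2,\quad \dot s_2=n+g,\quad \dot s_3=s_4,\quad \dot s_4=K^Ts+v_s,
\label{scomp}
\end{equation}
where
\[
n=-s_1+\varepsilon[\sin(r+s_3)-\sin r],\qquad
g=\varepsilon[\sin(p_3+s_3)-\sin(r+s_3)-e_p].
\]
The backstepping term $v_s$ is defined by
\begin{equation}
\begin{gathered}
\psi=\frac{bn}{1+s_2^2},\qquad q_1=s_3+b\arctan s_2,\qquad q_2=q_1+s_4+\psi,\\
v_s=q_1-2q_2-K^Ts-\dot\psi .
\end{gathered}
\label{vs}
\end{equation}
The derivative $\dot\psi$ is taken along (\ref{scomp}), and is a smooth function of $(p,s)$:
\begin{equation}
\dot\psi=\frac{b[-s_2+\varepsilon s_4\cos(r+s_3)]}{1+s_2^2}
-\frac{2bs_2\,n\,(n+g)}{(1+s_2^2)^2}.
\label{psidot}
\end{equation}

\textit{Assumption 3}. The scalar gains satisfy $a,l_1,l_2>0$ and $0<b<2(1-2|r|/\pi)$. The spectrum of the real matrix $S_a$ contains $\Lambda=\{0\}\cup\operatorname{spec}S$, and the real vectors $L_1,L_2,L_3$ make the following matrix Hurwitz:
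\[
A_a=\begin{bmatrix}S_a&L_1E^T\\ BL_3^T&A+BL_2^T\end{bmatrix}.
\]

\textit{Remark 1}. In \cite{QC}, the quantities $p,s,q_1,q_2,E$ are called $\hat x_p,\hat x_s,x'_{3,s},x'_{4,s},C+aB$. The expansion of $\dot\psi$ printed there omits the chain-rule factor $\dot s_2=n+g$ in the last term of (\ref{psidot}). This is a misprint: the backstepping equations of \cite{QC} use the true derivative, and so do ours.

\section{Convergence Analysis}

The closed loop is first written as a cascade, and convergence is then passed from each stage to the next. Two textbook facts are used \cite{Khalil}.

\textit{Fact 1} (variation of constants). If $M$ is Hurwitz, $\dot z=Mz+d$, and $d$ is continuous with $d\to0$, then $z\to0$.

\textit{Fact 2} (Barbalat). If $V:[0,\infty)\to\mathbb R$ has a finite limit and a bounded second derivative, then $\dot V\to0$.

\subsection{Cascade Form of Closed-Loop System}

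Let $\eta=\hat x_4-x_4$, $\tilde w=\hat w-w/l_1$ and $\tilde F_d=\hat F_d-F_d=l_1C_d^T\tilde w$. Then
\begin{equation}
\dot{\tilde w}=S\tilde w+l_1\beta C_d\eta,\qquad
\dot\eta=-l_2\eta-\beta\tilde F_d.
\label{obs}
\end{equation}
Let $X=(\xi,p)$, $B_a=(0,B)$ and $f=(-rL_1,\ \phi_r+DF_d)$. Subtracting (\ref{cs}) from (\ref{plant2}) and adjoining (\ref{cxi}) gives the primary system
\begin{equation}
\dot X=A_aX+f+B_a\beta\tilde F_d.
\label{pri}
\end{equation}
By (\ref{scomp}) and (\ref{vs}), $\dot q_1=s_4+\psi+bg/(1+s_2^2)$ and $\dot q_2=\dot q_1+q_1-2q_2$. The secondary system is therefore
\begin{align}
\dot q_1&=-q_1+q_2+\frac{bg}{1+s_2^2}, & \dot q_2&=-q_2+\frac{bg}{1+s_2^2},\label{q}\\
\dot s_1&=s_2, & \dot s_2&=-s_1-\sigma(s_2)+h,\label{osc}
\end{align}
where
\[
\sigma(\tau)=\varepsilon[\sin r-\sin(r-b\arctan\tau)],\qquad
h=g+\varepsilon[\sin(r+s_3)-\sin(r+s_3-q_1)].
\]
Since the sine is $1$-Lipschitz and $\varepsilon<1$,
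\begin{equation}
|g|\le|p_3-r|+|e_p|,\qquad |h|\le|g|+|q_1|.
\label{gh}
\end{equation}

Every solution exists on $[0,\infty)$. Indeed, the closed loop is smooth, and $\beta$, $f$, $\sigma$ are bounded. So (\ref{obs})--(\ref{gh}) show that $Y=(\tilde w,\eta,X,q_1,q_2,s_1,s_2)$ satisfies $\|\dot Y\|\le c(1+\|Y\|)$ for a constant $c$, and is bounded on bounded time intervals. The same holds for the original states, which are continuous functions of $(Y,w)$ because
\begin{equation}
s_3=q_1-b\arctan s_2,\qquad s_4=q_2-q_1-\psi(s_1,s_2,s_3),\qquad x=p+s.
\label{inv}
\end{equation}

\subsection{Observer Error}

\textit{Lemma 1}. Under \textit{Assumptions 1--3}, $\tilde w$ is bounded and $\eta\to0$.

\textit{Proof}. Let $V=\|\tilde w\|^2+\eta^2$. Since $S=-S^T$, (\ref{obs}) gives $\dot V=-2l_2\eta^2$. Hence $V$ converges, and $\tilde w$, $\eta$ and $\dot\eta$ are bounded. Thus $\ddot V=-4l_2\eta\dot\eta$ is bounded, and \textit{Fact 2} gives $\eta\to0$. $\square$

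\subsection{Tracking for Primary System}

\textit{Lemma 2}. Under \textit{Assumptions 1--3}, $X$ is bounded, $e_p\to0$ and $p_3\to r$.

\textit{Proof}. \textit{Step 1: the steady state has zero error.} Since $S$ is skew-symmetric, $\Lambda$ lies on the imaginary axis and $f=\sum_{\lambda\in\Lambda}f_\lambda e^{\lambda t}$ with constant complex vectors $f_\lambda$. The upper block of $f_\lambda$ is $-r_\lambda L_1$, where $r_0=r$ and $r_\lambda=0$ for $\lambda\ne0$. Put
\[
(\bar\xi_\lambda,\bar p_\lambda)=(\lambda I-A_a)^{-1}f_\lambda,\qquad
\bar X=(\bar\xi,\bar p)=\sum_{\lambda\in\Lambda}(\bar\xi_\lambda,\bar p_\lambda)e^{\lambda t}.
\]
Then $\bar X$ is a bounded solution of $\dot{\bar X}=A_a\bar X+f$, and
\begin{equation}
(\lambda I-S_a)\bar\xi_\lambda=L_1(E^T\bar p_\lambda-r_\lambda).
\label{im}
\end{equation}
Take a row vector $\ell\ne0$ with $\ell S_a=\lambda\ell$. If $\ell L_1$ were zero, $[\ell\ \ 0]$ would be a left eigenvector of $A_a$ for $\lambda$, which is impossible since $A_a$ is Hurwitz. So multiplying (\ref{im}) by $\ell$ gives $E^T\bar p_\lambda=r_\lambda$. Hence $E^T\bar p\equiv r$.

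\textit{Step 2: the steady state is approached.} Let $Z=X-\bar X+B_a\eta$. The terms containing $\beta\tilde F_d$ in (\ref{obs}) and (\ref{pri}) cancel, leaving
\begin{equation}
\dot Z=A_aZ-(A_a+l_2I)B_a\eta.
\label{shift}
\end{equation}
By \textit{Lemma 1} and \textit{Fact 1}, $Z\to0$, and so $X-\bar X\to0$. Thus $X$ is bounded and $e_p=E^T(p-\bar p)\to0$. Finally, (\ref{pri}) contains the equation $\dot p_3=p_4$, so $a\dot p_3=-(p_3-r)+e_p$. \textit{Fact 1} gives $p_3\to r$. $\square$

The next statement is not used in the proof of \textit{Theorem 1}. It shows that \textit{Assumption 3} can be met whenever the exosystem does not have the frequency $1$.

\textit{Proposition 1}. Let \textit{Assumption 2} hold and let $\pm j\notin\operatorname{spec}S$. If $S$ is nonsingular, take $S_a=\operatorname{diag}(0,S)$ and $L_1=(1,C_d)$. Otherwise take $S_a=S$ and $L_1=C_d$. Then, for all $a>0$ and $K\in\mathbb R^4$, the matrix $A_a$ is Hurwitz with
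\begin{equation}
L_2=-K-\tfrac1a(0,\varepsilon,1,1+a),\qquad L_3=-\tfrac1aL_1.
\label{gains}
\end{equation}

\textit{Proof}. Given in \textit{Appendix A}. $\square$

\textit{Remark 2}. For nonsingular $S$, these are the gains used in the proof of \cite[Proposition 1]{QC}, whose statement prints $K/a$ for $K$. For singular $S$, the choice $S_a=\operatorname{diag}(0,S)$ made there has to be changed. That matrix has a left kernel of dimension at least two, which contains some $\ell\neq0$ with $\ell L_1=0$, so $A_a$ would be singular for all gains.

\subsection{Convergence for Secondary System}

The system (\ref{osc}) is an oscillator with a bounded damping force $\sigma$ and a perturbation $h$. It is the only stage of the cascade that needs a nonquadratic Lyapunov function.

\textit{Lemma 3}. Let $0<b<2(1-2|r|/\pi)$. If $g\to0$, then $s\to0$.

\textit{Proof}. Given in \textit{Appendix B}. $\square$

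\subsection{Tracking for Original System}

\textit{Theorem 1}. Let $0<\varepsilon<1$ and $|r|<\pi/2$, and let \textit{Assumptions 1--3} hold. Apply the controller (\ref{ctrl}), (\ref{vs}) to the system (\ref{plant}). Then, for all initial states of the plant, the exosystem and the controller, the solution exists on $[0,\infty)$, the signals $x,\xi,s,\hat w,\hat x_4,u$ are bounded, and $y(t)\to r$.

\textit{Proof}. Existence was shown in Section III-A. \textit{Lemma 2} and (\ref{gh}) give $g\to0$, so $s\to0$ by \textit{Lemma 3}. Hence $y=p_3+s_3\to r$. The three lemmas bound $\tilde w,\eta,\xi,p,s$, and $\|w\|$ is constant. All remaining signals are continuous functions of these. $\square$

\textit{Remark 3}. Theorem 5 of \cite{QC} is the special case in which $S_a=\operatorname{diag}(0,S)$, the matrix $A$ is also Hurwitz, and $\hat w,\hat x_4,s$ start at zero. Because the analysis uses the controller's own variables $p$ and $s$, no theorem on estimating the primary and secondary states is required.

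\textit{Remark 4}. In closed loop, convergence of the disturbance estimate now follows as a consequence. Since $x_4$ is bounded, so is $\dot\beta$, and hence so is $\ddot\eta$ by (\ref{obs}). \textit{Fact 2} gives $\dot\eta\to0$, so $\beta\tilde F_d\to0$. As $\cos r>0$, the limit of $\beta$ is positive, and $\tilde F_d\to0$.

\section{Numerical Example}

The two simulations reported in \cite{QC} use $\varepsilon=0.2$, $r=0.5$, $a=1$, $l_1=l_2=10$ and $K=(0,-\varepsilon,-1,-2)$. Their value $b=1.5(1-1/\pi)$ lies below the bound $2(1-1/\pi)$. Their gains $L_1=(1,C_d)$, $L_2=0$, $L_3=-L_1$ agree with (\ref{gains}). The two exosystems are observable and have the spectra $\{\pm2j\}$ and $\{\pm2j,\pm1.5j\}$. Thus \textit{Proposition 1} and \textit{Theorem 1} apply in both cases, and $y\to0.5$ from every initial state.

\section{Conclusions}

The tracking theorem of \cite{QC} was proved for its full range of set points, disturbances and gains. The main saving came from the shifted equation (\ref{shift}), in which the observer enters only through its velocity error. The rest of the closed loop was handled by stable linear systems and one planar Lyapunov function. The proof also established global existence, and it used neither stability of $A$ nor zero initial states of the controller.

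\section{Appendix}

\subsection{Proof of Proposition 1}

No eigenvector $\xi$ of $S_a$ satisfies $L_1^T\xi=0$. For $S_a=S$ this follows from observability. For nonsingular $S$, an eigenvector of $\operatorname{diag}(0,S)$ is a multiple of $(1,0)$ or has the form $(0,v)$ with $v$ an eigenvector of $S$, so the claim holds again.

Suppose that $A_a(\xi,p)=\lambda(\xi,p)$ for a complex vector $(\xi,p)$ and $\operatorname{Re}\lambda\ge0$. Put $\mu=E^Tp$. By (\ref{gains}), we have $p_4=\lambda p_3$ and
\[
\lambda\xi=S_a\xi+L_1\mu,\quad \lambda p_1=p_2,\quad
\lambda p_2=-p_1+\varepsilon\mu,\quad
\lambda\mu=-\mu-\varepsilon p_2-L_1^T\xi.
\]
Multiply these four equations by the conjugate transposes of $\xi,p_1,p_2,\mu$, add, and take real parts. Since $S_a$ is skew-symmetric,
\[
(\operatorname{Re}\lambda)\left(\|\xi\|^2+|p_1|^2+|p_2|^2+|\mu|^2\right)=-|\mu|^2.
\]
Hence $0=\mu=(1+a\lambda)p_3$, so $p_3=p_4=0$. What remains is
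\[
S_a\xi=\lambda\xi,\qquad (\lambda^2+1)p_1=0,\qquad p_2=\lambda p_1,\qquad \varepsilon p_2=-L_1^T\xi.
\]
If $\lambda\ne\pm j$, then $p_1=p_2=0$ and $L_1^T\xi=0$, so $\xi=0$. If $\lambda=\pm j$, then $\xi=0$ by the hypothesis on $S$, so $p_2=p_1=0$. In both cases $(\xi,p)=0$. Therefore $A_a$ is Hurwitz. $\square$

\subsection{Proof of Lemma 3}

\textit{Fact 1}, applied to (\ref{q}), gives $q_1,q_2\to0$. Then $h\to0$ by (\ref{gh}). Since $\psi(0,0,0)=0$, it is enough by (\ref{inv}) to prove that $\rho=\|(s_1,s_2)\|\to0$.

\textit{Part 1: bounds on the damping.} The condition on $b$ means that $b>0$ and $|r|+\pi b/4<\pi/2$. In particular $b<2$, and
\[
\kappa=\frac{\varepsilon b}{2\pi}\cos\left(|r|+\frac{\pi b}{4}\right)\in\left(0,\tfrac12\right).
\]
With $\theta=\frac b2\arctan\tau$, we have $|\theta|<\pi b/4$ and $\sigma(\tau)=2\varepsilon\cos(r-\theta)\sin\theta$. Thus $\sigma(\tau)$ has the sign of $\tau$. The inequalities $\frac2\pi|\theta|\le|\sin\theta|\le|\theta|$ and $\frac{|\tau|}{1+|\tau|}\le|\arctan\tau|\le|\tau|$ give
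\begin{equation}
(1+|\tau|)\,\tau\sigma(\tau)\ge4\kappa\tau^2,\qquad |\sigma(\tau)|\le2|\tau|.
\label{sector}
\end{equation}

\textit{Part 2: convergence.} The function
\[
W=\tfrac12\rho^2+\tfrac13\rho^3+\kappa s_1s_2
\]
is continuously differentiable in $(s_1,s_2)$, and $W\ge\rho^2/4$. By (\ref{sector}), $(1+\rho)s_2\sigma(s_2)\ge4\kappa s_2^2$ and $|s_1\sigma(s_2)|\le\frac12s_1^2+2s_2^2$. So, along (\ref{osc}),
\begin{align*}
\dot W&=(1+\rho)s_2[h-\sigma(s_2)]+\kappa\left(s_2^2-s_1^2+s_1[h-\sigma(s_2)]\right)\\
&\le-4\kappa s_2^2+\kappa\left(3s_2^2-\tfrac12s_1^2\right)+(2+\rho)\rho|h|\\
&\le-\tfrac\kappa2\rho^2+(2+\rho)\rho|h|.
\end{align*}
Given $\delta>0$, choose $T$ such that $(1+2/\delta)|h(t)|\le\kappa/4$ for $t\ge T$. Then $\dot W\le-\kappa\delta^2/4$ whenever $t\ge T$ and $\rho\ge\delta$. Since $W\ge0$, the solution is in the disc $\rho\le\delta$ at some time after $T$. From then on, $W$ cannot exceed its maximum $M_\delta$ over that disc, because $\dot W<0$ whenever $W>M_\delta$. Hence $\limsup\rho^2\le4M_\delta$. As $M_\delta\to0$ when $\delta\to0$, we conclude that $\rho\to0$. $\square$

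\end{document}
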